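# When SQP needs no infeasibility safeguard: a sharp growth condition with exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract** Solodov proved that linesearch sequential quadratic programming (SQP) converges globally when the constraints are convex, the feasible set is bounded and the Slater condition holds, provided the linesearch is safeguarded against growth of infeasibility. We ask when the safeguard can be dropped, keeping these assumptions and using uniformly bounded and uniformly positive definite matrices. With the standard penalty update, the unmodified method has bounded iterates and only stationary accumulation points whenever the objective satisfies $f(x)\ge -o(\|x\|^{3/2})$. This includes problems whose penalty function is unbounded below for every value of the parameter. The exponent $3/2$ is best possible, and we find the exact critical constant at this exponent. With Solodov's penalty update, which keeps no fixed margin above the multipliers, the critical exponent drops to $1$ in general, but remains $3/2$ for constraints with globally Lipschitz gradients. Finally, with matrices near the identity, the unmodified method diverges geometrically on an open set of problems of minimizing a quadratic function over an ellipse, from an open set of feasible starting points.

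**Keywords** Sequential quadratic programming · Global convergence · Exact penalty function · Bounded iterates · Growth condition

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where $f$ and $g$ are continuously differentiable on $\mathbb R^n$. At an iterate $x^k$, the SQP method finds the solution $d^k$, and a Lagrange multiplier $\mu^k$, of the subproblem

$$\begin{aligned}&\text{minimize } \langle f'(x^k),d\rangle+\tfrac12\langle H_kd,d\rangle\\ &\text{subject to } g_i(x^k)+\langle g_i'(x^k),d\rangle\le0,\quad i=1,\dots,m.\end{aligned}\tag{2}$$

This subproblem is feasible if $g$ is convex and $D\neq\emptyset$. Throughout the paper the matrices $H_k$ are symmetric and satisfy, for some $c_2\ge c_1>0$,

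$$c_1\|d\|^2\le\langle H_kd,d\rangle\le c_2\|d\|^2\quad\forall d\in\mathbb R^n.\tag{3}$$

The stepsize is obtained by an Armijo search, with constant $\sigma\in(0,1)$, on the penalty function

$$\psi_{\beta_k}(x)=f(x)+\beta_kp(x),\qquad p(x)=\sum_{i=1}^m\max\{0,g_i(x)\}.\tag{4}$$

Fix $\delta>0$ and $\beta_{-1}=0$. The standard update of the penalty parameter is

$$\beta_k=\max\{\beta_{k-1},\ \|\mu^k\|_\infty+\delta\}.\tag{5}$$

Solodov [10] proposed a more economical one. Let $I_k=\{i\mid g_i(x^k)>0\}$ and $\gamma_k=\max_{i\in I_k}\mu_i^k$, with $\gamma_k=0$ if $I_k=\emptyset$. His rule is

$$\beta_k=\gamma_k+\delta\ \text{ if }\beta_{k-1}\le\gamma_k,\qquad \beta_k=\beta_{k-1}\ \text{ otherwise}.\tag{6}$$

Suppose that $g$ is convex, that $D$ is bounded, and that the Slater condition holds:

$$\exists\,\hat x\in\mathbb R^n\ \text{ with }\ g_i(\hat x)<0,\quad i=1,\dots,m.\tag{7}$$

Global convergence then comes down to boundedness of $\{x^k\}$. The difficulty, stressed in [10], is that $\psi_\beta$ may be unbounded below for every $\beta$, so its descent does not confine the iterates.

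The results known to us avoid this difficulty in one of two ways. The first is to assume a lower bound. Han [7, Theorem 3.3] requires $f$ to be bounded below on $\mathbb R^n$, and works with a fixed penalty parameter. Auslender [3] and Bolte and Pauwels [4] allow adaptive parameters in methods with penalized subproblems. The objective is still required to be bounded below on the set where the iterates may move [4, Sect. 2], as it is in the recent infeasible-start method of Li and Milz [8].

The second way is to change the method so as to limit infeasibility [9, 10]. The lightest such change is the safeguard of [10]: the linesearch must also ensure $p(x^{k+1})\le p(x^k)$ whenever $p(x^k)$ exceeds a threshold $\bar p>0$. For data with locally Lipschitz derivatives, this gives global convergence with no growth condition on $f$ [10, Theorem 1]. It is argued informally in [10] that the safeguard should rarely alter the step, so that the result should say something about ordinary SQP too.

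This raises the question of when the safeguard is really needed. We show that, with rule (5), it is not needed if

$$\liminf_{\|x\|\to\infty}\ f(x)/\|x\|^{3/2}\ \ge\ 0.\tag{8}$$

Take, for instance, the following problem in the variable $x=(t,y)\in\mathbb R^2$:

$$\text{minimize } -(1+t^2+y^2)^{2/3}\quad\text{subject to }\sqrt{1+t^2}+y^2\le2.$$

Every $\psi_\beta$ tends to $-\infty$ along the $t$-axis, yet (8) holds.

In fact we locate the threshold exactly. Suppose that for some $r\in(0,2)$ and $a>0$,

$$\liminf_{\|x\|\to\infty}\ p(x)/\|x\|^r\ \ge\ a.\tag{9}$$

For convex $g$ with $D$ nonempty and bounded, this always holds with $r=1$ and some $a$. If the subproblems are feasible and rule (5) is used, the iterates are bounded whenever

$$\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|^{1+r/2}}>-K_r,\qquad K_r=\frac{\sigma\sqrt{2c_1\delta a}}{1+r/2}\tag{10}$$

(Proposition 2). For the Armijo test of [10], no larger constant can replace $K_r$ (Theorem 2).

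Rule (6) behaves differently. Convergence still holds if $f$ is convex, or if (8) holds and $g'$ is globally Lipschitz (Theorem 1). In general, however, no exponent above $1$ is admissible (Theorem 3).

Nor is divergence confined to specially built functions. For either rule and $H_k$ near the identity, it occurs on an open set of two-dimensional trust-region subproblems (Theorem 4). In that example the subproblems (2) are feasible, the multipliers are bounded, the penalty parameter never decreases, and every unit step is accepted. The failure is therefore different from the cycling found by Chamberlain [6] and from the defects of the subproblems addressed by Burke and Han [5].

The exponent $3/2$ has a simple origin. Under (5), the Armijo test makes the penalty function fall by at least a multiple of

$$\alpha_k\big(\|d^k\|^2+p(x^k)\big)\ \ge\ 2\sqrt{p(x^k)}\,\|x^{k+1}-x^k\|,$$

where $\alpha_k$ is the stepsize. If $p$ grows linearly, travelling to distance $R$ thus requires a decrease of order $\int_0^R\sqrt u\,du$, which an objective satisfying (8) cannot supply.

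The proof combines three ideas from elsewhere. Bounding the length of a path by the decrease of a function is familiar from Łojasiewicz-type arguments [1]. Weighting length by the square root of a potential is the idea of the Agmon metric [2]. To handle increases of $\beta_k$ we divide a shifted merit function by the penalty parameter, as in [3] and [4, Sect. 6.2].

By a KKT pair of (1) we mean, as usual, a solution $(x,\mu)$ of

$$f'(x)+\sum_{i=1}^m\mu_ig_i'(x)=0,\qquad \mu_i\ge0,\quad g_i(x)\le0,\quad \mu_ig_i(x)=0,\quad i=1,\dots,m.\tag{11}$$

## 2 The unmodified algorithm and its global convergence

The optimality conditions for (2) read

$$f'(x^k)+H_kd^k+\sum_{i=1}^m\mu_i^kg_i'(x^k)=0,\tag{12}$$

$$\mu_i^k\ge0,\quad g_i(x^k)+\langle g_i'(x^k),d^k\rangle\le0,\quad \mu_i^k\big(g_i(x^k)+\langle g_i'(x^k),d^k\rangle\big)=0\quad\forall i.\tag{13}$$

Following [10], we measure the predicted change of the penalty function by

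$$\Delta_k=\langle f'(x^k),d^k\rangle+\tfrac12\langle H_kd^k,d^k\rangle-\beta_kp(x^k).\tag{14}$$

**Algorithm 1** (SQP without a safeguard)

Fix $x^0\in\mathbb R^n$, $\delta>0$, $\sigma,\theta\in(0,1)$, and one of the rules (5), (6). For $k=0,1,\dots$:

1. Select $H_k$ satisfying (3) and obtain $(d^k,\mu^k)$ from (2). If $d^k=0$, stop.
2. Compute $\beta_k$ by the chosen rule.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ for which
$$\psi_{\beta_k}(x^k+\alpha d^k)\le\psi_{\beta_k}(x^k)+\sigma\alpha\Delta_k.\tag{15}$$
4. Put $x^{k+1}=x^k+\alpha_kd^k$.

With rule (6), this is the algorithm of [10] with $\bar p=+\infty$. Both rules give

$$\delta\le\beta_0\le\beta_1\le\cdots,\qquad \gamma_k\le\beta_k\le\delta+\max_{j\le k}\|\mu^j\|_\infty.\tag{16}$$

Rule (5) also keeps the margin $\beta_k\ge\gamma_k+\delta$. This section uses no other property of the rules.

Multiplying (12) by $d^k$ and using (13), we obtain

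$$-\Delta_k=\tfrac12\langle H_kd^k,d^k\rangle+\sum_{i\in I_k}(\beta_k-\mu_i^k)g_i(x^k)+\sum_{i\notin I_k}\mu_i^k|g_i(x^k)|.\tag{17}$$

All three terms on the right are nonnegative. Hence

$$|\Delta_k|=-\Delta_k\ge\frac{c_1}{2}\|d^k\|^2+(\beta_k-\gamma_k)p(x^k).\tag{18}$$

By (13), $g_i(x^k)+\alpha\langle g_i'(x^k),d^k\rangle\le(1-\alpha)g_i(x^k)$ for $\alpha\in[0,1]$. A first-order expansion therefore gives

$$\psi_{\beta_k}(x^k+\alpha d^k)\le\psi_{\beta_k}(x^k)+\alpha\Delta_k+o(\alpha).\tag{19}$$

Thus Step 3 is well defined if $d^k\ne0$. If $d^k=0$, then $(x^k,\mu^k)$ solves (11). In the rest of this section we consider only infinite runs, so in particular all subproblems encountered are feasible.

Our first result says that a function of the distance from the origin can be added to the penalty function without destroying descent.

**Proposition 1** *Let the level sets of $p$ be bounded, and consider a run of Algorithm 1 with either rule. Let $w:\mathbb R_+\to\mathbb R_+$ be Lipschitz-continuous with modulus $\ell\ge0$, and suppose that*

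$$w(\|x^k\|)\,\|d^k\|\le|\Delta_k|\quad\text{for all }k.\tag{20}$$

*Put $\kappa=\sigma c_1/(c_1+\ell)$. If for some $b$ with $0\le b<\sup_k\beta_k$ the function*

$$F(x)=f(x)+b\,p(x)+\kappa\int_0^{\|x\|}w(u)\,du$$

*is bounded below on $\mathbb R^n$, then $\{x^k\}$ is bounded.*

*Proof* The numbers $\|x^{k+1}\|$ and $\|x^k\|$ differ by at most $\alpha_k\|d^k\|$. Hence

$$\int_{\|x^k\|}^{\|x^{k+1}\|}w(u)\,du\le\alpha_kw(\|x^k\|)\|d^k\|+\frac{\ell}{2}\alpha_k^2\|d^k\|^2\le\Big(1+\frac{\ell}{c_1}\Big)\alpha_k|\Delta_k|,$$

where the second inequality uses (20), (18) and $\alpha_k\le1$. Multiply by $\kappa$ and add (15) with $\alpha=\alpha_k$. The terms containing $\Delta_k$ cancel, leaving

$$F(x^{k+1})+(\beta_k-b)p(x^{k+1})\le F(x^k)+(\beta_k-b)p(x^k).$$

Choose $k_0$ with $\beta_{k_0}>b$, and for $k\ge k_0$ set

$$V_k=\frac{F(x^k)-\inf F}{\beta_k-b}+p(x^k).$$

Since $\beta_{k+1}\ge\beta_k$, we have

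$$V_{k+1}\le\frac{F(x^{k+1})-\inf F}{\beta_k-b}+p(x^{k+1})\le V_k.$$

Consequently $p(x^k)\le V_{k_0}$ for all $k\ge k_0$, and $\{x^k\}$ is bounded. □

The choice $w=0$, $b=\delta/2$ shows that, for either rule, the iterates are bounded if $p(x)\to\infty$ and $f(x)\ge-o(p(x))$ as $\|x\|\to\infty$. In that case every $\psi_\beta$ is bounded below. We now use a nonzero $w$ to go further. Convexity plays no role in the next statement.

**Proposition 2** *Let (9) and (10) hold for some $r\in(0,2)$ and $a>0$. Then any sequence $\{x^k\}$ generated by Algorithm 1 with rule (5) is bounded.*

*Proof* By (9), the level sets of $p$ are bounded. Put $s=r/2<1$. As the inequality in (10) is strict, we can fix $a'\in(0,a)$ and $\ell>0$ such that

$$\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|^{1+s}}>-\frac{\kappa A}{1+s},\qquad\text{where } A=\sqrt{2c_1\delta a'},\quad\kappa=\frac{\sigma c_1}{c_1+\ell}.$$

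Take $R>0$ so large that $AsR^{s-1}\le\ell$ and $p(x)\ge a'\|x\|^r$ for $\|x\|\ge R$. Define

$$w(u)=\min\big\{\ell\max\{0,u-R\},\ Au^s\big\}.\tag{21}$$

This function vanishes on $[0,R]$, is Lipschitz-continuous with modulus $\ell$, and equals $Au^s$ for large $u$. By (18) and the margin in (5),

$$|\Delta_k|\ge\frac{c_1}{2}\|d^k\|^2+\delta p(x^k)\ge\sqrt{2c_1\delta p(x^k)}\,\|d^k\|\ge w(\|x^k\|)\|d^k\|,$$

so (20) holds. Moreover, $\|x\|^{-1-s}\int_0^{\|x\|}w(u)\,du\to A/(1+s)$ as $\|x\|\to\infty$. Hence the function $F$ with $b=0$ is coercive, and Proposition 1 applies. □

Now let $g$ be convex and $D$ be nonempty and bounded. Then there are $a>0$ and $R\ge1$ such that

$$p(x)\ge a\|x\|\quad\text{whenever }\|x\|\ge R.\tag{22}$$

Indeed, $p$ has a positive minimum on a large sphere centred at a point of $D$. Being convex and zero at the centre, it grows at least linearly outside that sphere. So (8) implies (9) and (10) with $r=1$, whatever the parameters of the algorithm.

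Under rule (6) the difference $\beta_k-\gamma_k$ can be arbitrarily small, and the preceding proof breaks down. In two cases the structure of the problem compensates for this.

**Proposition 3** *Let $g$ be convex and $D$ be nonempty and bounded. Suppose that either*

(i) *$g'$ is Lipschitz-continuous on $\mathbb R^n$ and (8) holds, or*

(ii) *$f$ is convex.*

*Then any sequence $\{x^k\}$ generated by Algorithm 1, with either rule, is bounded.*

*Proof* Let $a$ and $R$ be as in (22).

(i) Let $L>0$ be a Lipschitz modulus for all $g_i'$. By convexity, there is $C>0$ with $g_i(z)\ge-C(1+\|z\|)$ for all $z$ and $i$. At $z=x-g_i'(x)/L$ we also have $g_i(z)\le g_i(x)-\|g_i'(x)\|^2/(2L)$. Therefore

$$\frac{\|g_i'(x)\|^2}{2L}\le p(x)+C\Big(1+\|x\|+\frac{\|g_i'(x)\|}{L}\Big).$$

Together with (22), this yields $C_1>0$ such that $\|g_i'(x)\|\le C_1\sqrt{p(x)}$ for $\|x\|\ge R$.

If $\|x^k\|\ge R$, pick $i$ with $g_i(x^k)\ge p(x^k)/m$. By (13), $p(x^k)/m\le\|g_i'(x^k)\|\|d^k\|$, so that $\|d^k\|\ge\sqrt{p(x^k)}/(mC_1)$. Then (18) and (22) give

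$$|\Delta_k|\ge A\|x^k\|^{1/2}\|d^k\|,\qquad A=\frac{c_1\sqrt a}{2mC_1}.$$

Thus (20) holds for the function (21) with $s=1/2$ and $\ell=A$. By (8), the corresponding $F$ with $b=0$ is coercive, and Proposition 1 applies.

(ii) Fix $\tilde x\in D$ and put $\nu=\|f'(\tilde x)\|$, so that

$$f(x)\ge f(\tilde x)-\nu\|x-\tilde x\|\quad\forall x\in\mathbb R^n.\tag{23}$$

By (22), $f+\bar b\,p$ is bounded below for $\bar b=\nu/a$. If $\sup_k\beta_k>\bar b$, Proposition 1 with $w=0$ finishes the proof. Assume then that $\beta_k\le\bar b$ for all $k$.

We claim that for every $M>0$ there is $R_M>0$ such that $|\Delta_k|\ge M\|d^k\|$ whenever $\|x^k\|\ge R_M$. Granting this, take $M>\nu(c_1+1)/(\sigma c_1)$ and

$$w(u)=\min\big\{\max\{0,u-R_M\},\ M\big\}.$$

Then (20) holds, $\ell=1$ and $\kappa M>\nu$. By (23), $F$ with $b=0$ is coercive, and the assertion follows.

Suppose the claim is false. Then, along a subsequence to which we restrict attention, $\|x^k\|\to\infty$ and $|\Delta_k|<M\|d^k\|$. By (18), $\|d^k\|<2M/c_1$. Hence $\Delta_k$ is bounded, and so is each of the three terms in (17). Put $G^k=\sum_{i\in I_k}\mu_i^kg_i'(x^k)$. By (13), (16) and (22),

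$$-\langle G^k,d^k\rangle=\sum_{i\in I_k}\mu_i^kg_i(x^k)=\beta_kp(x^k)-O(1)\ge\delta a\|x^k\|-O(1).$$

As $d^k$ is bounded, it follows that

$$\liminf\ \|G^k\|/\|x^k\|>0.\tag{24}$$

On the other hand, (12), convexity of $f$ and $g$, and $g(\tilde x)\le0$ give

$$\begin{aligned}\langle G^k,x^k-\tilde x\rangle&=\Big\langle f'(x^k)+H_kd^k+\sum_{i\notin I_k}\mu_i^kg_i'(x^k),\ \tilde x-x^k\Big\rangle\\&\le f(\tilde x)-f(x^k)+c_2\|d^k\|\|\tilde x-x^k\|+\sum_{i\notin I_k}\mu_i^k|g_i(x^k)|\ \le\ C_2\|x^k\|\end{aligned}$$

for some $C_2$ and all large $k$, where the last step uses (23). Fix $\rho>0$ and let $z^k=\tilde x+\rho G^k/\|G^k\|$. For $i\in I_k$ we have $g_i(x^k)>0$ and $\mu_i^k\le\bar b$, so that

$$\langle G^k,z^k-x^k\rangle\le\sum_{i\in I_k}\mu_i^k\big(g_i(z^k)-g_i(x^k)\big)\le\bar b\max_{\|z-\tilde x\|\le\rho}p(z).$$

The left-hand sides of the last two estimates add up to $\rho\|G^k\|$. Hence $\limsup\|G^k\|/\|x^k\|\le C_2/\rho$. Since $C_2$ does not depend on $\rho$, this contradicts (24). □

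We can now state the convergence theorem. Once the primal iterates are known to be bounded, the argument is a standard one (compare [10]), and we include it for completeness.

**Theorem 1** *Let $f$ and $g$ be continuously differentiable, $g$ be convex, $D$ be bounded, and (7) hold. Suppose that one of the following conditions is satisfied:*

(a) *rule (5) is used, and (8) holds or, more generally, (9) and (10) hold for some $r\in(0,2)$ and $a>0$;*

(b) *either rule is used, (8) holds, and $g'$ is Lipschitz-continuous on $\mathbb R^n$;*

(c) *either rule is used, and $f$ is convex.*

*Then, from any starting point, Algorithm 1 either stops at a KKT pair of (1) or generates a bounded sequence $\{(x^k,\mu^k,\beta_k)\}$. In the latter case $d^k\to0$, and every accumulation point of $\{(x^k,\mu^k)\}$ is a KKT pair of (1).*

*Proof* Consider an infinite run. By Propositions 2 and 3, $\{x^k\}$ is bounded. By convexity, $\hat x-x^k$ is feasible in (2). Comparing its objective value with that of $d^k$ and using (3), we see that $\{d^k\}$ is bounded.

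Put $e^k=\hat x-x^k-d^k$. By (13) and convexity,

$$\mu_i^k\langle g_i'(x^k),e^k\rangle=\mu_i^k\big(g_i(x^k)+\langle g_i'(x^k),\hat x-x^k\rangle\big)\le\mu_i^kg_i(\hat x).$$

Multiplying (12) by $e^k$ therefore gives $\sum_i\mu_i^k|g_i(\hat x)|\le\langle f'(x^k)+H_kd^k,e^k\rangle$. Thus $\{\mu^k\}$ is bounded, and by (16) so is $\{\beta_k\}$. Summing (15) over $k$, we obtain

$$\sigma\sum_k\alpha_k|\Delta_k|\le\psi_{\beta_0}(x^0)-\inf_kf(x^k)+\big(\sup_k\beta_k-\beta_0\big)\sup_kp(x^k)<\infty.$$

The derivatives of $f$ and $g$ are uniformly continuous on bounded sets, so the term $o(\alpha)$ in (19) is uniform in $k$. Hence, for each $\varepsilon>0$, the stepsizes are bounded away from zero over the iterations with $|\Delta_k|\ge\varepsilon$. There can be only finitely many such iterations, so $\Delta_k\to0$. By (18), $d^k\to0$, and taking limits in (12)–(13) along a convergent subsequence gives (11). □

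## 3 Sharpness and divergence

All examples below have $n=2$ and $m=1$, and we write $x=(t,y)$. Those with a convex constraint satisfy the hypotheses of [10, Theorem 1], so the safeguarded method is globally convergent on them.

In the first two examples we choose the iterates and then fit the objective to them. Let $\chi:\mathbb R^2\to[0,1]$ be a $C^\infty$ function that equals $1$ near the origin and vanishes outside the unit ball. Suppose that the closed balls $B_k$, with centres $x^k$ and radii $\varepsilon_k$, are pairwise disjoint, and that every bounded set meets only finitely many of them. Given $\phi\in C^\infty(\mathbb R^2)$ and vectors $v^k$, set

$$f(x)=\phi(x)+\sum_k\chi\Big(\frac{x-x^k}{\varepsilon_k}\Big)\langle u^k,x-x^k\rangle,\qquad u^k=v^k-\phi'(x^k).\tag{25}$$

Then $f\in C^\infty$, $f(x^k)=\phi(x^k)$ and $f'(x^k)=v^k$. Outside the balls $f=\phi$, while on $B_k$

$$|f-\phi|\le\varepsilon_k\|u^k\|,\qquad\|f''-\phi''\|\le C_\chi\|u^k\|/\varepsilon_k,\tag{26}$$

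where $C_\chi$ depends only on $\chi$.

We begin by showing that neither the exponent nor the constant in (10) can be improved.

**Theorem 2** *Let $r\in(0,2)$, $a,c_1,\delta>0$, $\sigma,\theta\in(0,1)$ and $K>K_r$. There exist $f,g\in C^\infty(\mathbb R^2)$ and a starting point with the following properties.*

(i) *$D$ is compact, $g(0)<0$, $g$ is convex if $r\ge1$, and $f'$ is globally Lipschitz.*

(ii) *As $\|x\|\to\infty$, $\liminf p(x)/\|x\|^r=a$ and $\liminf f(x)/\|x\|^{1+r/2}=-K$.*

(iii) *Algorithm 1, with $H_k=c_1I$ and either rule, has $\mu^k=0$ and $\alpha_k=1$ for all $k$, and $\|x^k\|\to\infty$.*

*If $K$ is sufficiently large, $g'$ can be taken globally Lipschitz as well.*

*Proof* Put $s=r/2$ and $\lambda=\sqrt{2\delta a/c_1}$. For an even integer $N\ge2$, to be fixed later, let

$$g(x)=a(1+t^2)^{s}+y^N-2a,\qquad\phi(x)=-K(1+t^2)^{(1+s)/2}.$$

The assertions about $g$ in (i) are clear. The first equality in (ii) follows from $\|x\|^r\le|t|^r+|y|^r$ and $N>r$, the value $a$ being attained along the $t$-axis. For a large $t_0$, define $x^k=(t_k,y_k)$ by

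$$t_{k+1}=t_k+\lambda t_k^s,\qquad y_k=(-1)^k(at_k^r/N)^{1/N},$$

and put $d^k=x^{k+1}-x^k$. Then $t_k$ increases to infinity. The symbols $o(\cdot)$ and $O(\cdot)$ below refer to functions of $t_k$ as $t_k\to\infty$. Thus each $o(1)$ term is small for all $k$ at once when $t_0$ is large. Note that $t_{k+1}/t_k=1+o(1)$, since $s<1$.

Define $f$ by (25) with $v^k=-c_1d^k$ and $\varepsilon_k=\lambda t_k^s/4$. The balls are disjoint for large $t_0$. Since $|y_k|=O(t_k^s)$, we have $\|u^k\|=O(t_k^s)$. As $\phi''$ is bounded, (26) shows that $f''$ is bounded. It also shows that $|f-\phi|=O(t_k^{2s})=o(\|x\|^{1+s})$ on $B_k$. Together with $\|x^k\|/t_k\to1$, this proves the second equality in (ii).

We verify by induction that the algorithm generates $\{x^k\}$. We have

$$g(x^k)=\big(1+1/N+o(1)\big)at_k^r,$$

$$\langle g'(x^k),d^k\rangle=O(t_k^{r-1+s})-N|y_k|^{N-1}\big(|y_k|+|y_{k+1}|\big)=-\big(2+o(1)\big)at_k^r.$$

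So the unconstrained minimizer $-f'(x^k)/c_1=d^k$ of the objective in (2) satisfies the linearized constraint strictly. Hence it solves (2), $\mu^k=0$, and both rules give $\beta_k=\delta$. By (17),

$$|\Delta_k|=\frac{c_1}{2}\|d^k\|^2+\delta g(x^k)=\big(2\delta a+\delta a/N+E_N+o(1)\big)t_k^r,$$

where $E_N$, the contribution of the second coordinate of $d^k$, equals $c_1a$ if $N=2$ and $0$ if $N\ge4$. Furthermore, $g(x^{k+1})-g(x^k)=o(t_k^r)$. Using $K_r(1+s)\lambda=2\sigma\delta a$, we obtain

$$\psi_\delta(x^k)-\psi_\delta(x^{k+1})=\big(K(1+s)\lambda+o(1)\big)t_k^r=\sigma\big(2\delta aK/K_r+o(1)\big)t_k^r.$$

Therefore, for large $t_0$, (15) holds with $\alpha=1$ at every iteration, provided that

$$2\delta a\,(K/K_r-1)>\delta a/N+E_N.$$

For any $K>K_r$, this is true when $N$ is large. For sufficiently large $K$ it is true with $N=2$, and then $g''$ is bounded. □

For $r=1$, the last assertion shows that the exponent $3/2$ is sharp in part (b) of Theorem 1 as well as in part (a). We next show that rule (6) cannot replace rule (5) in part (a). By the remark after Proposition 1 and by (22), the condition $f(x)\ge-o(\|x\|)$ suffices for rule (6). The following result says that no larger exponent does.

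**Theorem 3** *Let $\varepsilon,\delta>0$ and $\sigma,\theta\in(0,1)$. There exist $f,g\in C^\infty(\mathbb R^2)$, with $g$ convex, $D$ compact, $g(0)<0$ and $f(x)\ge-C(1+\|x\|^{1+\varepsilon})$ for some $C$, such that Algorithm 1 with rule (6) and $H_k=I$ gives $\|x^k\|\to\infty$ from a suitable starting point.*

*Proof* Take an even integer $N\ge\max\{2,2/\varepsilon\}$ and a convex $C^\infty$ function $h$ with $h(t)=|t|$ for $|t|\ge1$. The function $g(x)=h(t)+y^N-2$ has the required properties. Put $\eta_k=(k+2)^{1/N}$ for $k\ge-1$, and for $k\ge0$ let

$$t_k=2+(N-1)\eta_{k-1}^N+N\eta_{k-1}^{N-1}\eta_k,\qquad x^k=\big(t_k,(-1)^k\eta_k\big),\qquad d^k=x^{k+1}-x^k.$$

Since $k+1\le\eta_{k-1}^{N-1}\eta_k\le k+2$, we have $t_k\ge k+2$ and $1\le t_{k+1}-t_k\le3N-1$. Also $g(x^k)=t_k+k>1$. The linearized constraint is active at $d^k$, because

$$g(x^k)+\langle g'(x^k),d^k\rangle=t_{k+1}-2-(N-1)\eta_k^N-N\eta_k^{N-1}\eta_{k+1}=0.$$

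Set $\mu^0=0$, and $\mu^k=\delta-\delta/g(x^k)\in(0,\delta)$ for $k\ge1$. Define $f$ by (25) with

$$\phi(x)=-K(1+t^2)^{1/2+1/N},\qquad v^k=-d^k-\mu^kg'(x^k),\qquad\varepsilon_k=1/(3+\|u^k\|),$$

where $K>0$ is fixed below. By (26), $|f-\phi|\le1$, which gives the stated lower bound on $f$.

The pair $(d^k,\mu^k)$ satisfies (12)–(13). It is the only such pair, since $g'(x^k)\neq0$. Rule (6) sets $\beta_0=\delta$ and never changes this value, as $\mu^k<\delta$. By (17),

$$|\Delta_k|=\tfrac12\|d^k\|^2+(\delta-\mu^k)g(x^k)\le C_3t_k^{2/N}\quad\text{for all }k\ge0,$$

with $C_3$ independent of $K$. Indeed, $\|d^k\|=O(t_k^{1/N})$, and the second term equals $\delta$ for $k\ge1$.

Finally, $-\partial\phi/\partial t\ge Kt^{2/N}/2$ for $t\ge1$, and $g(x^{k+1})-g(x^k)\le3N$. Hence

$$\psi_\delta(x^k)-\psi_\delta(x^{k+1})\ge\tfrac12Kt_k^{2/N}-3N\delta.$$

For $K\ge2(C_3+3N\delta)$ the right-hand side is at least $|\Delta_k|$. Every unit step is then accepted, and the algorithm generates $\{x^k\}$. □

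When $\varepsilon<1/2$, Theorem 1 shows that rule (5) is globally convergent on this same problem.

The two preceding examples are built around a single trajectory. Our last one is quadratic and survives perturbation. For $0<\varepsilon\le1/(20\delta)$, consider

$$\text{minimize } y^2-\tfrac12t^2\quad\text{subject to }\tfrac{\varepsilon}{2}\,(t^2+400y^2-1)\le0,\tag{27}$$

together with the strictly feasible point $\bar x=(3/4,\,1/32)$.

**Theorem 4** *Let $\delta>0$, $\sigma,\theta\in(0,1)$ and $0<\varepsilon\le1/(20\delta)$. There exist a neighbourhood $\mathcal U$ of the data of (27) in the space of pairs of polynomials of degree at most two, a neighbourhood $\mathcal X$ of $\bar x$, and a neighbourhood $\mathcal H$ of $I$ among symmetric matrices, with the following property. If $(f,g)\in\mathcal U$, $x^0\in\mathcal X$ and all $H_k\in\mathcal H$, then Algorithm 1 with either rule has bounded multipliers and penalty parameters, accepts every unit step, and generates $x^k=(t_k,y_k)$ with $t_k\ge1.9^k\,t_0>0$.*

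*Proof* Dividing $g$ by $\varepsilon$ and multiplying $\delta$ by $\varepsilon$ leaves the primal iterates unchanged. So we may assume that $\varepsilon=1$ and $\delta\le0.05$. For a single constraint with $g'(x)\ne0$, the subproblem at $x$ has the unique primal-dual solution

$$\mu=\frac{\max\{0,\ g(x)-\langle g'(x),H^{-1}f'(x)\rangle\}}{\langle g'(x),H^{-1}g'(x)\rangle},\qquad d=-H^{-1}\big(f'(x)+\mu g'(x)\big).\tag{28}$$

Write $x_+=(t_+,y_+)=x+d$, and let $\Delta$ be given by (14) with parameter $\beta$. Define

$$Q=\big\{(t,y)\mid t\ge\sqrt2,\ \ 0.4\le20|y|/t\le2\big\}.$$

We shall show that, for suitable neighbourhoods, all $x\in Q\cup\mathcal X$ and $\beta\in[0,0.07]$ satisfy

$$\mu<0.02,\qquad t_+>1.9\,t,\qquad x_+\in Q,\qquad\psi_\beta(x_+)-\psi_\beta(x)-\Delta<0.\tag{29}$$

The theorem then follows by induction. Indeed, the first inequality and (16) keep $\beta_k\le0.07$. The last one implies (15) with $\alpha=1$, because $\Delta_k\le\sigma\Delta_k$.

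Consider first the exact data (27), with $H=I$ and $x\in Q$. Put $v=20|y|/t\in[0.4,2]$ and $\tau=1/(2t^2)\le1/4$. By (28),

$$\mu=\frac{\max\{0,\ \frac32(1-v^2)-\tau\}}{1+400v^2},\qquad t_+=(2-\mu)t,\qquad y_+=-(1+400\mu)y.$$

Hence $400\mu\le\max\{0,\frac32(v^{-2}-1)\}\le7.875$. This gives $\mu\le0.0197$ and $1.98\le t_+/t\le2$.

Let $q=20|y_+|/t=v(1+400\mu)$. The same estimate gives

$$q\le\max\Big\{v,\ \frac{3}{2v}-\frac v2\Big\}\le3.55.$$

If $v\ge0.85$, then $q\ge0.85$. If $v<0.85$, the numerator of $\mu$ is at least $\frac54-\frac32v^2>0$, and $400/(1+400v^2)\ge2/(3v^2)$. In that case

$$q\ge v+\frac{2}{3v}\Big(\frac54-\frac32v^2\Big)=\frac{5}{6v}>0.85.$$

It follows that $20|y_+|/t_+=q/(2-\mu)\in[0.425,\,1.8]$, so $x_+\in Q$.

Both $x$ and $x_+$ are infeasible, and we have

$$\begin{aligned}\big(f(x_+)-f(x)\big)/t^2&\le\tfrac12(1-1.98^2)+3.55^2/400\le-1.42,\\ \big(p(x_+)-p(x)\big)/t^2&\le\tfrac12(3+3.55^2)\le8,\\ -\Delta/t^2&\le\big(\tfrac12\|f'(x)\|^2+\beta p(x)\big)/t^2\le0.52+2.5\beta.\end{aligned}$$

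Therefore

$$\big(\psi_\beta(x_+)-\psi_\beta(x)-\Delta\big)/t^2\le-0.9+10.5\beta\le-0.16.$$

We now perturb the data. For $x\in Q$, the pair $(1/t,\,y/t)$ lies in the compact set $[0,1/\sqrt2]\times\{z\mid 0.02\le|z|\le0.1\}$. Let $f$ and $g$ be polynomials of degree at most two near those of (27), and let $H$ be near $I$. The denominator in (28), divided by $t^2$, then stays away from zero. Consequently

$$\mu,\qquad x_+/t,\qquad\big(\psi_\beta(x_+)-\psi_\beta(x)-\Delta\big)/t^2$$

are continuous functions of $(1/t,y/t)$, $\beta$, $H$ and the coefficients of $f$ and $g$, and they extend continuously to $1/t=0$. The bounds obtained above meet the requirements of (29) with a fixed slack. By uniform continuity, (29) holds on all of $Q$ when $\mathcal U$ and $\mathcal H$ are small enough.

It remains to check the first step. At $x=\bar x$, with exact data and $H=I$, (28) gives $\mu=0$ and $x_+=(3/2,-1/32)$. This point lies in the interior of $Q$, since $20|y_+|/t_+=5/12$. Moreover, $f(x_+)-f(\bar x)=-27/32$, $p(\bar x)=0$, $p(x_+)<1$ and $-\Delta=\frac12\|f'(\bar x)\|^2<0.3$. Thus (29) holds at $\bar x$ with slack. By continuity it holds on a neighbourhood $\mathcal X$, after shrinking $\mathcal U$ and $\mathcal H$ if necessary. □

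For small enough neighbourhoods, every problem in $\mathcal U$ minimizes a quadratic function over an ellipse, and every point of $\mathcal X$ is strictly feasible for it. Since no unit step is rejected, corrections that act only after a rejection do not prevent this divergence. The example also shows that when $p$ grows quadratically, the sufficient condition $f(x)\ge-o(\|x\|^2)$ from Proposition 1 cannot be relaxed to $f(x)\ge-O(\|x\|^2)$. All our examples use constant or nearly constant matrices, and we make no claim of divergence for any particular quasi-Newton update.
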